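# The Maximum Number of Fixed Points of Excitatory Associative Memories

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many fixed points a network of $n$ threshold neurons can have when it has no inhibitory weights and no self-weights. For the Willshaw model, whose weights are 0 and 1, we prove that the maximum is $2^{\,n-\Theta(\sqrt n\log n)}$. For every fixed $q\ge2$ and weights in $\{0,\dots,q-1\}$, it is $2^{\,n-\Theta(n^{1/q}\log n)}$. For arbitrary nonnegative real weights, it is $2^n/n^{4+o(1)}$. The upper bounds allow asymmetric weights and arbitrary thresholds, and the constructions are symmetric. Thus excitation alone can hold asymptotically one bit per neuron, with a loss governed by the number of weight levels. With neuron-dependent thresholds, the Willshaw model attains the optimal order of loss while correcting $\lfloor n^{1/4}/4\rfloor$ errors in one step. Both upper bounds rest on a structural result: in a network with very many fixed points, a large part of the weight matrix is close, off the diagonal, to a low-rank matrix with negative diagonal.

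**Key words:** Associative Memories, Willshaw Model, Fixed Points, Excitatory Networks, Few-Distance Sets, Littlewood–Offord Theory.

## 1 Introduction

Jagota, Narasimhan and Regan [15] compared two binary weights memories, the excitatory Willshaw Model (WM) [22] and the inhibitory Inverted Neural Network (INN), by counting the collections of fixed points that each can realize. The following concept measures how large a single collection can be. Logarithms are to base 2.

**Definition 1** *The* redundancy *of an $n$-neuron network with set of fixed points $F$ is $n-\log|F|$. The redundancy of a model is the least redundancy of its $n$-neuron instances.*

Redundancy is the number of neurons spent on keeping states stable. It limits the number of memories under every storage rule and every recoding.

It is shown in [15] that both models have information capacity of order $n^2$, and that $4k$ Willshaw neurons suffice to store any collection of $k$-bit vectors stably after recoding. This leaves two questions. How many Willshaw neurons does stable storage require? And what is lost by making the weights excitatory, or binary?

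With inhibition, stability is cheap. If all weights equal $-1$, a suitable threshold makes every state with $\lfloor n/2\rfloor$ active neurons a fixed point, and the redundancy is $\frac12\log n+O(1)$. With excitation, the obvious device is to join the neurons in mutually supporting pairs, which has redundancy about $n/2$. We show that the optimum is far from both.

**Relationship to Earlier Work.** The fixed points of the INN at threshold zero are the maximal independent sets of a graph, so there are at most $3^{n/3}$ of them by the theorem of Moon and Moser [17]. The fixed points of the WM at threshold $t$ are the vertex sets $U$ consisting of exactly those vertices that have at least $t$ neighbors in $U$ [15, Proposition 13]. We solve the corresponding extremal problem, with $t$ free, up to a constant factor in the redundancy.

If neurons may compute arbitrary monotone functions of the other neurons, the maximum number of fixed points lies between orders $2^n/n^{3/2}$ and $2^n/n$, as shown by Gadouleau, Richard and Riis [11]. Their upper bound applies to our networks, but their construction is not restricted to threshold functions. Aracena, Richard and Salinas [3] give bounds in terms of the cycles of the interaction graph.

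Among associative memories, Hillar and Tran [14] index neurons by the edges of a complete graph and obtain $2^{\Theta(\sqrt n)}$ robust memories. Chaudhuri and Fiete [6] obtain exponentially many, using hidden neurons and inhibition. We know of no earlier excitatory threshold network without self-weights shown to have $2^{n-o(n)}$ fixed points, and of no upper bound below order $2^n/n$.

**Overview of Results.** We prove the following.

| Weights | Redundancy |
|---|---|
| $\{0,1\}$ | $\Theta(\sqrt n\log n)$ |
| $\{0,\dots,q-1\}$, fixed $q\ge 2$ | $\Theta(n^{1/q}\log n)$ |
| nonnegative reals | $(4+o(1))\log n$ |

Binary excitatory and binary inhibitory weights therefore differ sharply in redundancy, although their information capacities have the same order. The least number of Willshaw neurons that can hold all $k$-bit vectors stably, after recoding, is $k+\Theta(\sqrt k\log k)$. These results concern the number of stable states. They do not assert that a prescribed collection can be stored without spurious states, or by a particular learning rule.

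The constructions are short, and most of the work is in the upper bounds. We first show that small redundancy forces approximate low rank. For $q$ weight levels we then use an approximate form of the polynomial method for few-distance sets [9, 1]. For real weights we use inverse Littlewood–Offord theory [18] and a version for cones of Andrews' theorem on lattice polytopes [2]. The exponent 4 arises as the minimum of $s/2+s/(s-2)$ over dimensions $s\ge3$.

Sections 3 and 4 state the results and give the constructions. The upper bounds are proved in Section 5.

## 2 The Associative Memory Models

A network has weights $w_{vu}$, with $w_{vv}=0$, and real thresholds $\theta_v$. In state $x\in\{0,1\}^n$, an update of neuron $v$ sets it to 1 if its *field* $\sum_u w_{vu}x_u$ is at least $\theta_v$, and to 0 otherwise. A *fixed point* is a state that no update changes.

The network is *excitatory* if all weights are nonnegative, and *$q$-level* if they lie in $\{0,\dots,q-1\}$. Let $M_\infty(n)$ and $M_q(n)$ be the largest numbers of fixed points in these two classes. Symmetry is not required in these definitions. The model WM$(t)$ of [15] consists of the symmetric 2-level networks in which all thresholds equal $t$.

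Constants in asymptotic notation may depend on $q$.

## 3 Fixed Points of the WM and of $q$-Level Memories

**Lemma 1** *For fixed $q\ge2$, there is a symmetric $q$-level network on $n$ neurons, with a common integer threshold, whose redundancy is $O(n^{1/q}\log n)$.*

**Proof:** Label the neurons by distinct words of length $q$. For $u\ne v$, let $w_{vu}$ be the Hamming distance between the labels, minus one. Let $s_{i,a}(x)$ count the active neurons whose $i$th letter is $a$. The field of $v$ is
$$x_v+(q-1)\sum_u x_u-\sum_{i=1}^q s_{i,v_i}(x).\tag{1}$$
We choose labels and many states for which everything after $x_v$ is a single constant.

Put $k=\lceil n^{1/q}\rceil$. Let $D\subseteq\mathbb Z_k^q$ be a union of cosets of the diagonal subgroup, as large as possible subject to $n_0:=2^q|D|\le n-2$. Then $n-n_0=O(k)$, and every symbol occurs $|D|/k$ times in each position of $D$. Use the labels $(\beta,a)\in\{0,1\}^q\times D$, with $i$th letter $(\beta_i,a_i)$.

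Classify the patterns in $\{0,1\}^D$ by their $qk$ letter counts. Some class has at least $2^{|D|}(n+1)^{-qk}$ members. On each block $\{\beta\}\times D$, place any member of this class if $\beta$ has even weight, and the complement of any member otherwise.

Fixing one coordinate of $\beta$ leaves equally many even and odd blocks. Hence every letter count is $n_0/(4k)$, and $n_0/2$ neurons are active. By (1), every field equals $x_v+t-1$, where
$$t=(q-1)n_0/2-qn_0/(4k)+1$$
is a positive integer. Leave the other neurons isolated and inactive. This gives at least $2^{n_0}(n+1)^{-2^qqk}$ fixed points at threshold $t$. ■

**Lemma 2** *For fixed $q\ge2$, every $q$-level network on $n$ neurons has redundancy $\Omega(n^{1/q}\log n)$.*

The two lemmas give the first main result.

**Theorem 3** *For fixed $q\ge2$,*
$$M_q(n)=2^{\,n-\Theta(n^{1/q}\log n)}.$$
*The same estimate holds for symmetric networks with a common threshold. In particular, the maximum over all $t$ and all WM$(t)$ instances is $2^{\,n-\Theta(\sqrt n\log n)}$.*

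### 3.1 Stable Storage and Majority Colorings

Solving $M_2(n)\ge2^k$ for $n$ gives the cost of stable storage.

**Corollary 4** *The least number of neurons in a WM instance whose fixed points can encode all $k$-bit vectors injectively is $k+\Theta(\sqrt k\log k)$.*

**Corollary 5** *Call a two-coloring of a graph stable if every vertex has strictly more neighbors of its own color than of the other. The maximum number of stable colorings of an $n$-vertex graph is $2^{\,n-\Theta(\sqrt n\log n)}$.*

**Proof:** Stable colorings are fixed points when each threshold is half the degree, so Lemma 2 applies. For $q=2$, the $n_0$ labeled vertices of Lemma 1 have degree $2t-1$, so the constructed states are stable on them. Join the remaining vertices, of which there are at least two, into a separate clique of one color. ■

### 3.2 Error Correction

The optimal order of redundancy is compatible with growing basins of attraction.

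**Theorem 6** *There is a symmetric 2-level network on $n$ neurons, with neuron-dependent thresholds, having $2^{\,n-O(\sqrt n\log n)}$ fixed points that each attract, in one synchronous step, all states within Hamming distance $n^{1/4}/4$.*

**Proof:** For every $j\ge1$, de Caen [5] constructed $2^{4j-1}$ unit vectors in dimension $3\cdot2^{2j-1}-1$ whose pairwise inner products are $\pm1/(2^j+1)$. Take the least $j$ with $2^{4j-1}\ge n$, and $n$ of these vectors $y_v$. The matrix
$$L_{vu}=\tfrac12\bigl(1-(2^j+1)\langle y_v,y_u\rangle\bigr)$$
has rank $O(\sqrt n)$. Its off-diagonal entries are 0 or 1, and its diagonal entries are $-\lambda$, where $\lambda=2^{j-1}$. Let $W=L+\lambda I$.

The vector $Lx$ is determined by $O(\sqrt n)$ of its coordinates, each taking $O(n)$ values. Hence some value $c$ is shared by $2^{\,n-O(\sqrt n\log n)}$ states. In these states the field of $v$ is $c_v+\lambda x_v$. Set $\theta_v=c_v+\lambda/2$. Fewer than $\lambda/2$ errors cannot move a field across its threshold, and $\lambda/2>n^{1/4}/4$. ■

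## 4 Fixed Points of Real Weights Excitatory Memories

**Lemma 7** *There is a symmetric excitatory network on $n$ neurons with $\Omega(2^n/n^4)$ fixed points.*

**Proof:** Label the neurons by distinct points of $\{1,\dots,\lceil\sqrt n\rceil\}^2$. For $u\ne v$, put $w_{vu}=|u-v|^2-1$. The field of $v$ is $x_v+c_v(x)$, where $c_v(x)=\sum_u(|u-v|^2-1)x_u$, the sum including $u=v$. All the $c_v(x)$ are determined by the four integers
$$\sum_u x_u,\qquad \sum_u u_1x_u,\qquad \sum_u u_2x_u,\qquad \sum_u|u|^2x_u .$$
For uniform $x$, their standard deviations are $O(n^{1/2})$, $O(n)$, $O(n)$ and $O(n^{3/2})$. By Chebyshev's inequality, half of all states produce only $O(n^4)$ quadruples. Take the most frequent quadruple and set $\theta_v=c_v+1/2$. ■

**Lemma 8** *For every $\varepsilon>0$ and all sufficiently large $n$, every excitatory network on $n$ neurons has at most $2^n/n^{4-\varepsilon}$ fixed points.*

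Together these give the second main result.

**Theorem 9** $M_\infty(n)=2^n/n^{4+o(1)}$. *The same estimate holds for symmetric networks.*

The fixed points of Lemma 7 involve no ties. Theorem 9 therefore also gives the maximum number of strict local minima, under single spin flips, of an Ising ferromagnet with arbitrary external fields.

## 5 Proofs

We write $|\cdot|$ for the Euclidean norm of a vector and $\|\cdot\|_F$ for the Frobenius norm. For a list $R$ of rows, possibly with repetitions, and a set $S$ of columns, $A[R,S]$ is the corresponding submatrix. The letter $\xi$ denotes a vector of independent uniform signs. A *$1/b$-sample* contains each index independently with probability $1/b$.

We use four known results.

**Fact 1 (geometric Brascamp–Lieb inequality [4], Gaussian form)** *Let unit vectors $\omega_u$ and numbers $c_u>0$ satisfy $\sum_u c_u\omega_u\omega_u^T=I$. Let $G$ be a standard Gaussian vector and $g$ a standard normal variable. For bounded measurable $f_u\ge0$,*
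$$\mathbb E\prod_u f_u(\langle G,\omega_u\rangle)^{c_u}\le\prod_u\bigl(\mathbb Ef_u(g)\bigr)^{c_u}.$$

**Fact 2 (matrix Chernoff bound [21])** *Suppose $\sum_u y_uy_u^T=I_d$ and $|y_u|^2\le\gamma$ for all $u$. For a $1/b$-sample $S$, we have $\sum_{u\in S}y_uy_u^T\succeq I/(2b)$, except with probability at most $d\,e^{-1/(8b\gamma)}$.*

**Fact 3 (Nguyen and Vu [18])** *Fix $d$, $C>0$ and $0<\varepsilon<1$. Let $z_1,\dots,z_N\in\mathbb Z^d$, and suppose $\sum_i\xi_iz_i$ takes some value with probability $p\ge N^{-C}$. Then there are $r=O(1)$, positive integers $L_1,\dots,L_r$ with $\prod_jL_j=O(p^{-1}N^{-r/2})$, and a linear map $\varphi:\mathbb R^r\to\mathbb R^d$, such that all but $\varepsilon N$ of the $z_i$ are images of integer points of $\prod_j[-L_j,L_j]$.*

This is their optimal inverse theorem, written in the coordinates of the progression. The vector case follows from the scalar case by embedding $\mathbb Z^d$ in $\mathbb R$ and applying a $\mathbb Q$-linear left inverse.

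**Fact 4 ([12])** *Fix $D\ge2$. For $M\ge D+1$, every convex body in $\mathbb R^D$ contains a polytope with at most $M$ vertices that misses only an $O(M^{-2/(D-1)})$ fraction of its volume.*

### 5.1 The Structure of Networks with Many Fixed Points

Fix a network with weight matrix $W$ and finite redundancy $\rho$. Let $x$ be a uniformly random fixed point, and put $X=2x-\mathbf 1\in\{\pm1\}^n$.

Adjust the thresholds to avoid ties without changing any update. If the weights are integers, take the thresholds in $\mathbb Z+\frac12$. Put $Y_v=2(\sum_uw_{vu}x_u-\theta_v)$. Then $Y_v$ differs from $\sum_uw_{vu}X_u$ by a constant, and
$$X_vY_v>0.$$
For integer weights, $Y_v$ is an odd integer.

Fix a constant $0<\kappa\le1/1000$. Let $\lambda_v>0$ be the least number with $\Pr[|Y_v|\le\lambda_v]\ge1-\kappa$. Thus
$$\Pr[|Y_v|>\lambda_v]\le\kappa\le\Pr[|Y_v|\ge\lambda_v].\tag{2}$$
Let $A$ be the matrix with entries $a_{vu}=w_{vu}/\lambda_v$.

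We begin with a small-ball estimate. It combines the block method of Halász [13], as developed in [10], with the use of Fact 1 in [20].

**Lemma 10** *There is an absolute constant $C_0\ge1$ with the following property. Let $B$ be a real matrix with $m$ rows, let $S_1,\dots,S_b$ be disjoint sets of columns, and let $0<\tau\le1$. Suppose the submatrix on $S_i$ has $k_i$ singular values that are at least $\tau$. Then, for every $z$,*
$$\Pr\bigl[\|B\xi-z\|_\infty\le1\bigr]\le e^{m/2}\left(\frac{C_0}{\tau\sqrt b}\right)^{(k_1+\dots+k_b)/b}.$$

**Proof:** Let $G$ be standard Gaussian in $\mathbb R^m$. The indicator of $\|y\|_\infty\le1$ is at most $e^{m/2}e^{-|y|^2/2}=e^{m/2}\,\mathbb Ee^{\mathrm i\langle G,y\rangle}$. Averaging over $\xi$ and applying Hölder's inequality bounds the probability by
$$e^{m/2}\prod_{i=1}^b\Bigl(\mathbb E\prod_{u\in S_i}\bigl|\cos\bigl((B^TG)_u\bigr)\bigr|^b\Bigr)^{1/b}.$$

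Fix $i$. The restriction of $B^TG$ to $S_i$ has covariance at least $\tau^2P$, where $P$ is an orthogonal projection of rank $k_i$. It is therefore distributed as $\tau G'+h$, where $G'$ is standard Gaussian on the range of $P$ and $h$ is independent of $G'$. Condition on $h$.

Let $c_u$ be the squared length of column $u$ of $P$, and let $\omega_u$ be its direction. Then $c_u\le1$ and $\sum_uc_u=k_i$. Drop the factors with $c_u=0$, and apply Fact 1 with
$$f_u(t)=\bigl|\cos(\tau\sqrt{c_u}\,t+h_u)\bigr|^{b/c_u}.$$
This function has period $\pi/(\tau\sqrt{c_u})\ge\pi$. Since $\cos t\le e^{-t^2/2}$ for $|t|\le\pi/2$, its integral over a period is at most $\sqrt{2\pi}/(\tau\sqrt b)$. The maxima of the normal density over successive periods have a sum bounded by an absolute constant. Hence $\mathbb Ef_u(g)\le C_0/(\tau\sqrt b)$, and the lemma follows. ■

**Lemma 11** *Let $R$ be any list of $m$ neurons and $S$ a $1/b$-sample, where $b$ is an integer.*

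*(a) If $C_0/\sqrt b<\tau\le1$, the expected number of singular values of $A[R,S]$ that are at least $\tau$ is at most*
$$2\kappa m+\frac{\rho+2m+1}{\log(\tau\sqrt b/C_0)}.$$

*(b) If the weights are integers, $\sqrt b>C_0$, and $\lambda_v\le\Lambda$ for all $v$ in $R$, the expected rank of $A[R,S]$ is at most*
$$2\kappa m+\frac{\rho+2m+1+m\log(\Lambda+1)}{\log(\sqrt b/C_0)}.$$

**Proof:** By (2) and Markov's inequality, with probability at least $1/2$ at most $2\kappa m$ entries of $R$ have $|Y_v|>\lambda_v$. So there is a fixed sublist $R'$, omitting at most $2\kappa m$ entries, on which all the inequalities $|Y_v|\le\lambda_v$ hold with probability at least $2^{-m-1}$. They hold for a uniform state of the cube with probability at least $2^{-\rho-m-1}$.

Assign the columns independently and uniformly to $b$ blocks, so that each block is a $1/b$-sample. Apply Lemma 10 to the rows $R'$ of $A$, take logarithms, and average over the assignment. Restoring an omitted row adds at most one singular value of size at least $\tau$. This proves (a).

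For (b), the vector $(Y_v)_{v\in R'}$ takes at most $(\Lambda+1)^m$ values on the same event. Fix the most likely one. Apply Lemma 10 with $\tau=1$ to a multiple of the rows $R'$ so large that every nonzero singular value of every submatrix is at least 1. Finish as before. ■

The next lemma passes from a sample of rows to most rows. It is a leave-one-out argument for leverage scores, as in [7]. For a matrix $B$ with singular values $s_j$, put $\Phi_\sigma(B)=\sum_js_j^2/(s_j^2+\sigma^2)$. If $\Pi$ is an orthogonal projection with a $k$-dimensional kernel, the Eckart–Young theorem gives
$$\Phi_\sigma(B)\le k+\|\Pi B\|_F^2/\sigma^2.\tag{3}$$

**Lemma 12** *Let $B$ have independent, identically distributed rows $y_1,\dots,y_m$. With probability at least $1-2\,\mathbb E\Phi_\sigma(B)/m$, there is a vector $\alpha$ with $|\alpha|\le1$ and $|y_1-\sum_{i\ge2}\alpha_iy_i|\le\sigma$.*

**Proof:** The minimum of $|\alpha|^2+\sigma^{-2}|y_1-\sum_{i\ge2}\alpha_iy_i|^2$ equals
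$$\mu=y_1^T\Bigl(\sigma^2I+\sum_{i\ge2}y_iy_i^T\Bigr)^{-1}y_1.$$
By the Sherman–Morrison formula, $\mu/(1+\mu)=y_1^T(\sigma^2I+B^TB)^{-1}y_1$. The analogous quantities for the $m$ rows sum to $\Phi_\sigma(B)$ and have equal expectations. If $\mu>1$ then $\mu/(1+\mu)>1/2$, so Markov's inequality applies. ■

We can now prove the structural result. It does not use the signs of the weights.

**Proposition 13** *Put $\eta=\kappa/100$, and let $n$ be sufficiently large in terms of $\kappa$. Suppose the integers $1\le b\le n^{1/10}$ and $m\ge2$ satisfy $m,\rho\le n^{2/3}$ and*
$$\rho+2m+1\le\frac m{1000}\log(\sqrt b/C_0).\tag{4}$$
*Then there are a list $R$ of $m-1$ neurons, sets $T\subseteq S$ with $|T|\ge n/(2b)$, and vectors $\alpha_v$ with $|\alpha_v|\le1$, such that the vectors $p_v=\alpha_v^TA[R,S]$ satisfy*
$$\sum_{u\in S\setminus\{v\}}(a_{vu}-p_{vu})^2\le400\quad\text{and}\quad p_{vv}\le-\eta\qquad(v\in T).\tag{5}$$

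**Proof:** *Step 1: approximating the rows.* Choose $v$ and the entries of $R$ independently and uniformly, and let $S$ be a $1/b$-sample. By Lemma 11(a), the resulting matrix of $m$ rows has on average at most $0.003m$ singular values that are at least 1.

Call $v$ *good* if some $\alpha_v$ of length at most 1 satisfies the first inequality of (5). Lemma 12 with $\sigma=20$ shows that $v$ is good with probability at least $1-2(0.003+1/400)>0.98$.

Goodness does not depend on whether $v\in S$, so $S$ has at least $0.98n/b$ good members on average. Also $\Pr[|S|>2n/b]\le e^{-n/(3b)}$. We may therefore fix $R$ and $S$ with $N:=|S|\le2n/b$ and at least $0.9n/b$ good members. Fix their vectors $\alpha_v$. It remains to show that all but $o(N)$ of these members have $p_{vv}\le-\eta$.

*Step 2: conditioning on the low-rank part.* For good $v\in S$, write
$$Y_v/\lambda_v=-p_{vv}X_v+h_v+g_v,\qquad h_v=\sum_{u\in S\setminus\{v\}}(a_{vu}-p_{vu})X_u .\tag{6}$$
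Here $g_v$ is $\langle p_v,X_S\rangle$ plus a function of the spins outside $S$, and $|h_v|\le20\sqrt n$.

Clip $g_v$ to $[-K,K]$, where $K=20\sqrt n+2$, and round down to a multiple of $\eta$. Call the result $\tilde g_v$. Let $Z$ consist of the spins outside $S$ and all the $\tilde g_v$.

Given the outside spins, the $\tilde g_v$ are determined by the position of $A[R,S]X_S\in\mathbb R^{m-1}$ relative to $O(n^{3/2})$ hyperplanes. They therefore take $n^{O(m)}$ joint values. Hence the conditional entropy satisfies
$$H(X_S\mid Z)\ge N-\rho',\qquad 1\le\rho'=\rho+O(m\log n)=o(N).$$

*Step 3: removing correlations.* We use the pinning argument of [16, 19]. For a random ordering $u_1,\dots,u_N$ of $S$, let $\psi(t)$ be the average of
$$1-H(X_{u_{t+1}}\mid Z,X_{u_1},\dots,X_{u_t}).$$
The function $\psi$ is nonnegative and nondecreasing, and $\sum_t\psi(t)\le\rho'$. So $\psi(t)\le2\rho'/N$ for $t\le N/2$.

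Put $t_0=\lceil\sqrt{N\rho'}\rceil=o(N)$. Some $t<t_0$ has $\psi(t+1)-\psi(t)\le2\rho'/(Nt_0)$. This difference is the average mutual information of two further spins, given $Z$ and the first $t$ spins. We can thus add a fixed set of $t$ spins to $Z$ so that, summing over the other members of $S$,
$$\sum_v\bigl(1-H(X_v\mid Z)\bigr)+\sum_{u\ne v}I(X_u;X_v\mid Z)=o(N).$$

Put $\mu_v=\mathbb E[X_v\mid Z]$. By the inequalities of Pinsker and Markov, all but $o(N)$ members of $S$ satisfy
$$\mathbb E\mu_v^2=o(1),\qquad\sum_{u\in S\setminus\{v\}}\mathbb E\bigl[\mathrm{Cov}(X_u,X_v\mid Z)^2\bigr]=o(1).$$
If such a $v$ is good, the Cauchy–Schwarz inequality gives
$$\mathbb E\,\mathrm{Cov}(X_v,h_v\mid Z)=o(1).\tag{7}$$

*Step 4: the diagonal.* Suppose such a good $v$ has $p_{vv}>-\eta$. By (6),
$$X_v(g_v+h_v)>|Y_v|/\lambda_v-\eta.$$
Put $Q=\tilde g_v+h_v$. If $|g_v|\le K$, then $X_vQ\ge|Y_v|/\lambda_v-2\eta$. If $|g_v|>K$, then $g_v+h_v$ and $Q$ have the same sign and absolute value at least 1, so $X_vQ\ge1$. In either case,
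$$X_vQ\ge\min(|Y_v|/\lambda_v,\,1)-2\eta .$$

It follows that $X_vQ\ge|Q|-4\eta$ always. By (2), $|Q|\ge1/2$ with probability at least $\kappa$. Since $\tilde g_v$ is determined by $Z$,
$$\mathrm{Cov}(X_v,h_v\mid Z)=\mathrm{Cov}(X_v,Q\mid Z)\ge(1-|\mu_v|)\,\mathbb E\bigl[|Q|\bigm|Z\bigr]-4\eta .$$
We have $\Pr[|\mu_v|>1/2]=o(1)$, so the right side has expectation at least $\kappa/4-4\eta-o(1)$. This contradicts (7). ■

### 5.2 Proofs of Section 3

**Proof of Lemma 2.** We may assume that $\rho\le n^{1/q}\log n$. Take $\kappa=1/1000$, and note that every $\lambda_v\ge1$.

Apply Proposition 13 with $m_0=\lceil\rho\rceil+2$ in place of $m$, and with $b$ a constant large enough for (4). We obtain sets $T\subseteq S_0$ with $|T|=\Omega(n)$, and vectors $p_v$ satisfying (5). These vectors lie in a space $V\subseteq\mathbb R^{S_0}$ spanned by fewer than $m_0$ integer vectors of length at most $q\sqrt n$.

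To obtain the factor $\log n$, we reduce the dimension to $O(1+\rho/\log n)$ before using the polynomial method. Put $\gamma=n^{-1/3}$.

**Claim 1:** There is $U\subseteq S_0$ with $|S_0\setminus U|=o(n)$ such that
$$f_u^2\le\gamma\sum_{u'\in U}f_{u'}^2\qquad(f\in V,\ u\in U).$$

**Proof:** Start with $U=S_0$, and delete violating coordinates one at a time. Let $V_U$ be the restriction of $V$ to $U$. We track the squared covolume of the lattice $V_U\cap\mathbb Z^U$. It is a positive integer, initially at most $(q^2n)^{m_0}$.

At a violating coordinate, the orthogonal projection onto $V_U$ has diagonal entry $h>\gamma$. If $h<1$, deleting the coordinate is injective on $V_U$ and multiplies squared volumes by $1-h$. The new lattice contains the image of the old one, so its squared covolume is at most $1-\gamma$ times the old value. If $h=1$, then $V_U$ contains the coordinate vector, and deletion lowers the dimension without changing the covolume.

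The number of deletions is therefore $O(m_0\log n/\gamma)=o(n)$. ■

Restrict $V$ and the $p_v$ to $U$, and replace $T$ by $T\cap U$. Define $e_v\in\mathbb R^U$ by $e_{vv}=0$ and $e_{vu}=a_{vu}-p_{vu}$ for $u\ne v$. Thus $|e_v|\le20$.

Put $\Lambda=n^{1/1000}$. After discarding at most half of $T$, either $\lambda_v\le\Lambda$ throughout $T$ (the *small case*) or $\lambda_v>\Lambda$ throughout $T$ (the *large case*). Let
$$m=\lceil10^6(\rho+1)/\log n\rceil+1.$$

**Claim 2:** There are a subspace $V'\subseteq V$ of dimension less than $m$ and a set $T'\subseteq T$ with $|T'|\ge0.9|T|$, such that $p_v$ is within distance $\sigma$ of $V'$ for every $v\in T'$. Here $\sigma=O(1)$ in the small case and $\sigma=O(\Lambda)$ in the large case.

**Proof:** Let $R$ now be a list of $m$ independent uniform members of $T$. Let $P$ and $E$ be the matrices with rows $p_v$ and $e_v$, for $v$ in $R$. Let $S$ be an independent $1/b$-sample with $b=\lceil n^{1/6}\rceil$.

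In the small case put $\tau=0$. Lemma 11(b) bounds the expected rank of $A[R,S]$ by
$$m\bigl(0.002+12(10^{-6}+10^{-3})+o(1)\bigr)\le0.02m.$$
In the large case put $\tau=\Lambda/\sqrt b$. Lemma 11(a) bounds the expected number of singular values of size at least $\tau$ by $m(0.003+o(1))$.

In both cases there is a subspace of $\mathbb R^m$, of expected codimension at most $0.02m$, on which $|\alpha^TA[R,S]|\le\tau|\alpha|$. Impose also the condition $\alpha_i=0$ whenever the $i$th entry of $R$ lies in $S$. This adds at most $m/b$ to the expected codimension, and it removes all diagonal entries of $A$ from consideration.

Let $\Pi$ be the orthogonal projection onto the resulting subspace. Use the subscript $S$ for restriction to the columns $S\cap U$. Then
$$\|\Pi P_S\|_F^2\le2m\tau^2+2\|E_S\|_F^2,\qquad\mathbb E\|E_S\|_F^2\le400m/b.$$

By Claim 1 and Fact 2, with probability $1-o(1)$ every $f\in V$ satisfies $|f|^2\le2b\,|f_S|^2$. On this event, $\|\Pi P\|_F^2\le2b\|\Pi P_S\|_F^2$.

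Set $\sigma^2=100(4b\tau^2+1600)$. Using (3) on this event and $\Phi_\sigma(P)\le m$ elsewhere, we get
$$\mathbb E\Phi_\sigma(P)\le(0.02+0.01+o(1))\,m.$$
By Lemma 12, some choice of $m-1$ rows spans a suitable $V'$. ■

For $v\in T'$, write $p_v=p'_v+d_v$ with $p'_v\in V'$ and $|d_v|\le\sigma$. In both cases $\sigma=O(\lambda_v)$. Since $d_v\in V$, Claim 1 gives $\|d_v\|_\infty\le\sigma\sqrt\gamma=o(1)$.

Let $\chi(z)=z(z-1)\cdots(z-q+1)$, and define a matrix on $T'\times T'$ by
$$B_{vu}=\lambda_v^{-q}\,\chi(\lambda_vp'_{vu}).$$
Fix a basis of $V'$. Each row of $B$ is a linear combination of coordinatewise products of at most $q$ basis vectors. Hence $\operatorname{rank}B\le\binom{m+q}q$.

On the diagonal, $p'_{vv}\le-\eta/2$. All roots of $\chi$ are nonnegative, so $|B_{vv}|\ge(\eta/2)^q$. This is where excitation is used.

Off the diagonal, $\lambda_vp'_{vu}=w_{vu}-\lambda_vz_u$, where $z=e_v+d_v$. Since $w_{vu}$ is a root of $\chi$,
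$$|B_{vu}|=O\bigl(\lambda_v^{1-q}|z_u|+|z_u|^q\bigr).$$
As $q\ge2$ and $\lambda_v\ge1$, we have $\lambda_v^{1-q}|z|\le(20+\sigma)/\lambda_v=O(1)$. Moreover,
$$\sum_u|z_u|^{2q}=O\bigl(1+\sigma^2(\sigma^2\gamma)^{q-1}\bigr)=O(1).$$
So the off-diagonal part of every row of $B$ has length $O(1)$.

Divide each row by its diagonal entry. The resulting matrix has trace $|T'|$ and squared Frobenius norm $O(|T'|)$. The rank of a matrix is at least its squared trace divided by its squared Frobenius norm. Therefore $\binom{m+q}q=\Omega(n)$. This gives $m=\Omega(n^{1/q})$, and so $\rho=\Omega(n^{1/q}\log n)$. ■

### 5.3 Proofs of Section 4

The exponent 4 comes from the following anti-concentration inequality.

**Proposition 14** *Fix $d$ and $C$. Let $y_1,\dots,y_N\in\mathbb R^d$. Suppose there are linear functionals $f_v$ of norm at most $C$ with $f_v(y_v)=1$ and $f_v(y_u)\le1/8$ for $u\ne v$. Then, for every $z$,*
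$$\Pr\Bigl[\Bigl\|\sum_v\xi_vy_v-z\Bigr\|_\infty\le1\Bigr]\le N^{-4}(\log N)^{O(1)}.$$

**Proof:** Call the probability $p$, and assume that $p\ge N^{-4}$ and $N$ is large. The symbols $\lesssim$ and $\gtrsim$ hide factors $(\log N)^{O(1)}$. Put $k=\lceil\sqrt N\rceil$.

*Step 1: passing to a lattice.* Let $z_v\in\mathbb Z^d$ be a nearest integer point to $ky_v$. Adjoin $N$ copies of each of the $d$ coordinate vectors, and give all $(d+1)N$ vectors independent signs.

By Hoeffding's inequality, the rounding errors and the adjoined vectors contribute $O(k\sqrt{\log N})$ to each coordinate of the sum, except with probability $N^{-5}$. So the sum takes some value with probability $\gtrsim pk^{-d}$.

Apply Fact 3, allowing $N/2$ exceptions, and rescale its box to $[-1,1]^r$. We obtain a linear map $\varphi:\mathbb R^r\to\mathbb R^d$ and a lattice $\Gamma\subset\mathbb R^r$, generated by vectors of length at most 1, with
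$$\operatorname{covol}\Gamma\gtrsim p\,k^{r-d}.$$
At least $N/2$ of the $z_v$ have preimages $t_v\in\Gamma$, and we keep only these indices. The coordinate vectors have preimages $g_1,\dots,g_d\in\Gamma$, which are linearly independent. All these preimages have length at most $\sqrt r$.

The functionals $F_v=k^{-1}f_v\circ\varphi$ satisfy
$$F_v(t_v)=1+o(1),\qquad F_v(t_u)\le\tfrac18+o(1)\ \ (u\ne v),\qquad|F_v(g_j)|\le C/k.$$

*Step 2: recovering the factor $k^d$.* Let $\delta>0$ be a small constant. Put $K=\lfloor\delta k\rfloor$ and $G_j=Kg_j$, so that $|F_v(G_j)|\le C\delta$.

Choose $J\subseteq\{1,\dots,d\}$ to maximize the $|J|$-dimensional volume of the parallelepiped on $(G_j)_{j\in J}$, the empty set having volume 1. Let $H$ be the span of these vectors, and let $\Pi$ be the orthogonal projection onto $H^\perp$. Comparing $J$ with the sets obtained by removing, adding or exchanging one index gives, respectively:

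- every $h\in H$ has coefficients of size at most $|h|$ in the basis $(G_j)_{j\in J}$;
- $|\Pi G_j|\le1$ for $j\notin J$;
- for $j\notin J$, the vector $G_j-\Pi G_j$ has coefficients of size at most 1 in that basis.

Consequently $F_v(t_u-\Pi t_u)=O(\delta)$ and $F_v(\Pi G_j)=O(\delta)$.

The space $H$ is spanned by vectors of $\Gamma$ of bounded length. Hence $\Pi\Gamma$ is a lattice in $H^\perp$ of covolume $\Omega(\operatorname{covol}\Gamma)$. Write $\Pi\Gamma=\Gamma_1\oplus\Gamma_2$, where $\Gamma_1$ is its intersection with the span of the $\Pi g_j$, $j\notin J$. Define
$$\Gamma'=\Bigl(\bigoplus_{j\notin J}\mathbb Z\,\Pi G_j\Bigr)\oplus\Gamma_2 .$$
This sublattice has index at least $K^{d-|J|}$. With $r'=r-|J|=\dim H^\perp$, its covolume $\Delta$ therefore satisfies
$$\Delta\gtrsim p\,k^{r'}.\tag{8}$$

Every point of $\Pi\Gamma$ can be moved into $\Gamma'$ by adding a combination of the $\Pi G_j$ with coefficients in $[0,1)$. Move each $\Pi t_v$ in this way to a point $t'_v$. For small enough $\delta$,
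$$|t'_v|=O(1),\qquad F_v(t'_v)\ge\tfrac34,\qquad F_v(t'_u)\le\tfrac14\ \ (u\ne v).\tag{9}$$

Move the projected generators of $\Gamma$ in the same way. Together with the $\Pi G_j$, they are vectors of $\Gamma'$ of bounded length that span $H^\perp$. Any linearly independent vectors of $\Gamma'$ can be completed to a basis of $H^\perp$ using these, and so span a parallelepiped of volume $\Omega(\Delta)$.

*Step 3: convex position.* By the last observation and (8), the nonzero vectors $t'_v$ have lengths between $N^{-5}$ and $O(1)$. This region is covered by $O(\log N)$ balls of the form $\{t:|t-c|\le|c|/10\}$ with $|c|=O(1)$. One such ball contains $N'=\Omega(N/\log N)$ of the points.

Project these points radially onto the hyperplane $\langle t,c\rangle=|c|$. The scaling factors are $\Omega(1)$ and differ by a ratio of at most $11/9$. By (9), the functional $F_v$ is uniquely maximized among the images at the image of $t'_v$. Thus the images are $N'$ points in convex position, of length at most 2.

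Let $s\le r'$ be the dimension of their linear span. Their convex hull has dimension $s-1$, and $s\ge3$ because $N'>2$. By the end of Step 2, every nondegenerate $(s-1)$-simplex on these points has volume $\Omega(\Delta)$.

By Fact 4 and Carathéodory's theorem, at most $N'/2$ of the points span a full-dimensional subpolytope that misses volume $O(N'^{-2/(s-2)})$. Add the other points one at a time. Each lies outside the current hull, and so adds at least one nondegenerate simplex over a visible facet. Hence $N'\Delta=O(N'^{-2/(s-2)})$, which gives $\Delta\lesssim N^{-s/(s-2)}$.

With (8), this yields
$$p\lesssim N^{-s/2-s/(s-2)}.$$
Finally,
$$\frac s2+\frac s{s-2}=2+\frac{s-2}2+\frac2{s-2}\ge4.\qquad■$$

Equality in the last line holds at $s=4$, matching the four sums in Lemma 7.

**Proof of Lemma 8.** We may assume that $\rho\le4\log n$. Fix $0<\beta<1/10$, and set
$$b=\lceil n^\beta\rceil,\qquad m=\lceil10^4/\beta\rceil,\qquad\kappa=\frac1{1000m}.$$
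Then (4) holds for large $n$, and Proposition 13 supplies $R$, $T$ and the $\alpha_v$. For every neuron $u$, let $y_u\in\mathbb R^{m-1}$ be column $u$ of the rows $R$ of $A$.

For $v\in T$, define $f_v(y)=\langle\alpha_v,y\rangle/p_{vv}$. This functional has norm at most $1/\eta$, and $f_v(y_v)=1$. Since $a_{vu}\ge0$, every other $u\in T$ satisfies
$$f_v(y_u)=\frac{-p_{vu}}{|p_{vv}|}\le\frac{|a_{vu}-p_{vu}|}{\eta}.$$
By (5), this exceeds $1/8$ for at most $(160/\eta)^2$ indices $u$. A directed graph of bounded out-degree has an independent set containing a constant fraction of its vertices. So there is $T'\subseteq T$, of size $N=\Omega(n^{1-\beta})$, on which the hypotheses of Proposition 14 hold.

By (2), all neurons of $R$ satisfy $|Y_v|\le\lambda_v$ simultaneously with probability at least $1/2$. Hence $\sum_u\xi_uy_u$ lies in a fixed cube of side 2 with probability at least $2^{-\rho-1}$. Fixing the signs outside $T'$ suitably, the same holds for the sum over $T'$ and a translated cube. Proposition 14 now gives
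$$2^{-\rho}\le n^{-4(1-\beta)}(\log n)^{O(1)}.$$
Taking $\beta<\varepsilon/4$ completes the proof. ■

## 6 Conclusions

Networks without inhibition or self-weights can hold almost one bit per neuron in their stable states. Their least redundancy is $\Theta(\sqrt n\log n)$ for the Willshaw model, $\Theta(n^{1/q}\log n)$ for weights in $\{0,\dots,q-1\}$ with $q$ fixed, and $(4+o(1))\log n$ for real weights. Binary inhibitory weights already achieve $\frac12\log n+O(1)$. Thus each additional excitatory weight level lowers the order of the redundancy, but no amount of precision matches inhibition.

Three questions remain open. We have not found the leading constant in the redundancy of the Willshaw model. We do not know whether $M_\infty(n)=\Theta(2^n/n^4)$. Finally, we have not treated a number of weight levels that grows with $n$, which would connect Theorems 3 and 9.

## References

[1] N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combinatorics, Probability and Computing*, 18, 2009.

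[2] G.E. Andrews. A lower bound for the volume of strictly convex bodies with many boundary lattice points. *Transactions of the American Mathematical Society*, 106, 1963.

[3] J. Aracena, A. Richard, and L. Salinas. Number of fixed points and disjoint cycles in monotone Boolean networks. *SIAM Journal on Discrete Mathematics*, 31, 2017.

[4] K. Ball. Volumes of sections of cubes and related problems. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1376. Springer, 1989.

[5] D. de Caen. Large equiangular sets of lines in Euclidean space. *Electronic Journal of Combinatorics*, 7:R55, 2000.

[6] R. Chaudhuri and I. Fiete. Associative content-addressable networks with exponentially many robust stable states. arXiv:1704.02019, 2017.

[7] M.B. Cohen, Y.T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. In *Innovations in Theoretical Computer Science*, 2015.

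[8] T.M. Cover and J.A. Thomas. *Elements of Information Theory*, second edition. Wiley, 2006. (Source for the entropy inequalities in Section 5.1.)

[9] P. Delsarte, J.M. Goethals, and J.J. Seidel. Spherical codes and designs. *Geometriae Dedicata*, 6, 1977.

[10] A. Ferber, V. Jain, and Y. Zhao. On the number of Hadamard matrices via anti-concentration. *Combinatorics, Probability and Computing*, 31, 2022.

[11] M. Gadouleau, A. Richard, and S. Riis. Fixed points of Boolean networks, guessing graphs, and coding theory. *SIAM Journal on Discrete Mathematics*, 29, 2015.

[12] Y. Gordon, M. Meyer, and S. Reisner. Constructing a polytope to approximate a convex body. *Geometriae Dedicata*, 57, 1995.

[13] G. Halász. Estimates for the concentration function of combinatorial number theory and probability. *Periodica Mathematica Hungarica*, 8, 1977.

[14] C. Hillar and N.M. Tran. Robust exponential memory in Hopfield networks. arXiv:1411.4625, 2014.

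[15] A. Jagota, G. Narasimhan, and K.W. Regan. Information capacity of binary weights associative memories. Manuscript, September 1997.

[16] A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 19, 2008.

[17] J.W. Moon and L. Moser. On cliques in graphs. *Israel Journal of Mathematics*, 3, 1965.

[18] H. Nguyen and V. Vu. Optimal inverse Littlewood–Offord theorems. *Advances in Mathematics*, 226, 2011.

[19] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *ACM–SIAM Symposium on Discrete Algorithms*, 2012.

[20] M. Rudelson and R. Vershynin. Small ball probabilities for linear images of high-dimensional distributions. *International Mathematics Research Notices*, 2015.

[21] J.A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.

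[22] D.J. Willshaw, O.P. Buneman, and H.C. Longuet-Higgins. Non-holographic associative memory. *Nature*, 222, 1969.
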